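# How Wide Must a Tied Gaussian Embedding Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embeddings are usually trained by local search, so their quality depends on the local minima of the loss. In the Gaussian embedding model of Yu, Yang, Zhao, Kolar and Wang [17], a single matrix $V\in\mathbb R^{p\times k}$ encodes both an object and its context. Because of this tie, the covariance of the contexts cannot be whitened away. If that covariance has condition number $\kappa$ and the solution has rank $r$, the best general theory rules out spurious local minima at a width $k$ of order $r\kappa^2$. In this paper, we show that the worst-case threshold is
$$(r-1)\Big(\frac{\log^2\kappa}{4\pi^2}+O(\log^{3/2}\kappa)\Big).$$
First, above this width every second-order critical point is globally optimal, for every data set and every context graph. Second, below it there are data on a chain whose loss has a local minimum with relative error at least 99%. Finally, with weight decay, an explicit width of order $r\log^2\kappa$ makes every second-order critical point attain the statistical rate of the convex relaxation from one observation.

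## 1 Introduction

An exponential family embedding [13] predicts the vector at each node of a known graph from the vectors at its neighbors, through a low-rank matrix. In the original formulation this matrix is a product $UV^\top$ of embedding vectors and context vectors. Yu et al. [17] analyze the Gaussian case with the two factors tied, so that the matrix is $VV^\top$. They prove that a convex relaxation recovers it from one observation. They also prove that gradient descent on $V$ does so, provided it starts close to the truth.

This leads to a basic question: does tying the factors create bad local minima, and if so, how many extra columns remove them? Without the tie there are none. An invertible transformation of the contexts can be absorbed into one factor, and least squares then reduces to principal component analysis [1, 14]. With the tie this is impossible, and the condition number $\kappa$ of the context covariance enters the problem. The sharp theory for general convex losses [18, 10] gives a sufficient width of $\frac14(\kappa-1)^2r$.

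We show that the dependence on $\kappa$ is real but exponentially milder. We make three contributions.

**1)** We prove that width $(1+o(1))(r-1)\log^2\kappa/(4\pi^2)$ suffices, where $r$ is the rank of the convex solution. The bound does not involve the dimension, the graph, or the eigenvalues of the solution. For $r=1$, every width works at every $\kappa$.

**2)** We construct local minima that match this bound, including the constant $1/(4\pi^2)$ and the factor $r-1$. The match is uniform in $r$. In particular, no fixed width works for all data, even at rank two.

**3)** We give a non-asymptotic version for noisy data, in terms of the rank $r$ of the true parameter. At $\kappa=10^4$ it requires $11r$ columns, where the general bound requires about $2.5\times10^7\,r$.

### 1.1 Related Work

**Landscapes of low-rank factorizations.** The substitution $M=VV^\top$ is due to Burer and Monteiro [3]. Rank-deficient second-order critical points are globally optimal [8], and so are all second-order critical points of a nearly isotropic loss with a low-rank solution [5]. The closest work to ours is by Zhang [18]. For a convex loss with condition number $\kappa$, he proves that any $k\ge r$ with $k>\frac14(\kappa-1)^2r$ suffices. McRae and Zhang [10] extend this to noise and weight decay, with examples showing that it is sharp for general losses.

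The Hessian of our loss attains its condition number $\kappa$ on rank-one matrices, so restricted isometry constants give no improvement. Applying [18] after the substitution $V\mapsto H^{1/4}V$, where $H$ is the context covariance, lowers the width to about $r\kappa/16$. This is still polynomial in $\kappa$.

McRae [9] needs upper isometry only on a tangent space, but with a ratio below about $1.42$. Criscitiello [4] obtains width $2(r+1)$ for a class of operators that includes the squared stress. In that class the matrix gradient is semidefinite at every critical point, which fails in our examples.

**Lyapunov equations.** The convex problem below is a positive semidefinite Procrustes problem [6]. Its objective is also the energy of a Lyapunov equation, which has been minimized over fixed-rank matrices in [15, 7]. Solutions of Lyapunov equations with a low-rank right-hand side have rapidly decaying singular values [11], at a rate given by Zolotarev numbers [2]. Our Lemma 2 is a one-sided variant of this known fact. To our knowledge, it has not been used to study spurious local minima.

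## 2 Background

Let $X=(x_1,\dots,x_m)\in\mathbb R^{p\times m}$ be the data, let $A$ be the adjacency matrix of the context graph, and let $c_j$ be the neighborhood of node $j$. Logarithms are natural, and $\|\cdot\|_2$ is the spectral norm.

**Gaussian embedding.** The model of [17] is a centered Gaussian law for the stacked vector $X_{\rm col}$, with covariance $\Sigma_{\rm col}$ and conditionals
$$x_j\mid x_{c_j}\sim N\Big(M^*\sum_{i\in c_j}x_i,\ \Sigma_j\Big),\qquad M^*\succeq0 .\tag{1}$$
For symmetric $M$, the loss is
$$\mathcal L(M)=\frac1{2m}\|X-MXA\|_F^2=\frac12\|M\|_H^2-\langle C,M\rangle+\text{const},$$
where
$$H=\frac1mXA^2X^\top,\qquad C=\frac1mXAX^\top,\qquad \|M\|_H^2=\operatorname{tr}(MHM).$$
We assume $H\succ0$ throughout.

**The Lyapunov operator.** Write $\mathcal H(M)=HM+MH$. On symmetric matrices,
$$\nabla\mathcal L(M)=\tfrac12\mathcal H(M)-C,\qquad \langle\mathcal H(M),M\rangle=2\|M\|_H^2 .$$
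The inverse $\mathcal H^{-1}(S)=\int_0^\infty e^{-\tau H}Se^{-\tau H}d\tau$ preserves the semidefinite order.

**Zolotarev's bound.** For $0<a\le b$ and $n\ge1$, there are $\theta_1,\dots,\theta_n\in[a,b]$ with
$$\max_{h\in[a,b]}\ \prod_{i=1}^n\Big(\frac{h-\theta_i}{h+\theta_i}\Big)^2\le4\exp\Big(-\frac{\pi^2n}{\log(4b/a)}\Big).\tag{2}$$
The $\theta_i$ are Zolotarev's optimal shifts [16]. The estimate is in [2, Corollary 3.2 and the display after it].

## 3 The Tied Embedding Problem

### 3.1 Estimation Procedures

Fix $\lambda\ge0$. We compare two procedures.

**Convex relaxation.** Let $\hat M$ be the unique minimizer of $\mathcal L(M)+\lambda\operatorname{tr}M$ over $M\succeq0$. This is the nuclear norm estimator of [17].

**Non-convex optimization.** For a width $k\ge1$, minimize
$$F(V)=\mathcal L(VV^\top)+\lambda\|V\|_F^2,\qquad V\in\mathbb R^{p\times k}.$$
The non-convex problem of [17] is the case where $\lambda=0$ and $k$ is the true rank.

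### 3.2 The Critical Width

Put $S=\mathcal H(VV^\top)-2C+2\lambda I$. For any $V'$, with $Y=V'V'^\top-VV^\top$, we have
$$2F(V')-2F(V)=\langle S,Y\rangle+\|Y\|_H^2 .\tag{3}$$
Hence $V$ is a *second-order critical point*, meaning that the gradient vanishes and the Hessian is positive semidefinite, exactly when
$$SV=0\quad\text{and}\quad\langle S,DD^\top\rangle+\|VD^\top+DV^\top\|_H^2\ge0\ \text{ for all }D\in\mathbb R^{p\times k}.\tag{4}$$
Every local minimum satisfies (4).

**Definition.** The *critical width* $k^*(r,\kappa)$ is the largest $k$ at which some instance has a second-order critical point with $VV^\top\ne\hat M$. The instances range over all dimensions $p$, all $\lambda\ge0$, all symmetric $C$, and all $H\succ0$ of condition number at most $\kappa$, subject to $\operatorname{rank}\hat M=r$. If there is no such $k$, we set $k^*=0$.

Dividing $H$, $C$ and $\lambda$ by $\sigma_{\min}(H)$ changes neither $\hat M$ nor the critical points. We may therefore assume $I\preceq H\preceq\kappa I$.

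## 4 Theoretical Result

We bound the critical width from above and below, and then turn to estimation. All proofs are in the appendix.

### 4.1 Sufficient Width

For $t>0$, measure the thinnest direction of $V$ at scale $t$ by
$$\psi(t)=\sigma_{\min}\big(V^\top(H+tI)V\big).$$
The first lemma bounds the error using two reciprocal scales. Testing the Hessian along a thinnest direction, against the part of the target outside the range of $V$, is an established idea [18]. The pairing of $t$ with $\kappa/t$ is what removes the loss of powers of $\kappa$.

**Lemma 1.** *Suppose $I\preceq H\preceq\kappa I$ and $V$ satisfies (4). Then*
$$S\succeq-\frac{2\psi(t)}t(H+tI)\qquad\text{for all }t>0.\tag{5}$$
*Moreover, let $M_0\succeq0$ have rank $r$ and put $E=VV^\top-M_0$. Then*
$$\langle S,E\rangle\le4\sqrt{r\,\psi(t)\,\psi(\kappa/t)}\;\|E\|_H\qquad\text{for all }t\in[1,\kappa].\tag{6}$$

Thus a spurious point cannot have very thin directions. On the other hand, $SV=0$ implies that $S$ has rank at most $r$ on the span of $V$ and $M_0$. The next lemma shows that this forces the spectrum of the error to decay.

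**Lemma 2.** *Suppose $0\prec aI\preceq H\preceq bI$, $E$ is symmetric, and $\mathcal H(E)$ has at most $q$ positive eigenvalues. Let $0<\alpha\le\beta$. If at most $j$ eigenvalues of $E$ exceed $\beta$, then the number of eigenvalues of $E$ that are at least $\alpha$ is at most*
$$j+q\Big(1+\Big\lfloor\frac1{\pi^2}\log\frac{4b}a\,\log\frac{4\beta}\alpha\Big\rfloor\Big).$$

Applying the two lemmas on short spectral windows of $H$ gives the upper bound.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $r\ge1$ and $\kappa\ge e$,*
$$k^*(r,\kappa)\le(r-1)\Big(\frac{\log^2\kappa}{4\pi^2}+c\log^{3/2}\kappa\Big).$$
*In particular, if $\hat M$ has rank one, every second-order critical point of every width is globally optimal.*

### 4.2 Necessary Width

To trap local search, we need an error matrix with many positive eigenvalues, none of them too small. Cauchy matrices provide this.

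**Lemma 3.** *For $y_1,\dots,y_n\in\mathbb R$, let $\Gamma_{ij}=\operatorname{sech}\big((y_i-y_j)/2\big)$.*

*(a) If $y_i=i$, then $\Gamma\succeq e^{-\pi^2}n^{-1}I$.*

*(b) If $y_i=2\pi\sqrt i$, then $\Gamma\succeq(en)^{-1}\operatorname{diag}(e^{-y_i/2})$.*

Our construction gives $H$ eigenvalues proportional to $e^{2\pi\sqrt i}$, each repeated almost $r-1$ times. About $\log^2\kappa/(4\pi^2)$ such values fit in $[1,\kappa]$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $r\ge2$, $\kappa\ge e$, and*
$$r\le k\le(r-1)\Big(\frac{\log^2\kappa}{4\pi^2}-c\log^{3/2}\kappa\Big).$$
*Put $p=k+r$. Take any graph whose adjacency matrix has at least $p$ positive and $p$ negative eigenvalues, for example a chain with $m\ge2p$ nodes. Then there are data $X$ and a rank-$r$ matrix $M^*\succeq0$ such that $H$ has condition number at most $\kappa$, $\nabla\mathcal L(M^*)=0$, and $\mathcal L(VV^\top)$ has a local minimum $V\in\mathbb R^{p\times k}$ with*
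$$\|VV^\top-M^*\|_F\ge0.99\,\|M^*\|_F .$$

Here $\lambda=0$ and $\hat M=M^*$. Theorems 1 and 2 together give our main result: uniformly in $r\ge1$ and $\kappa\ge e$,
$$k^*(r,\kappa)=(r-1)\Big(\frac{\log^2\kappa}{4\pi^2}+O(\log^{3/2}\kappa)\Big).$$
The lower bound is informative for large $\kappa$. Its data are worst-case, and we do not claim that they are typical draws from (1).

### 4.3 Estimation from One Observation

With noise, the rank of $\hat M$ may exceed that of $M^*$. The next theorem depends only on the latter, and its constants are explicit. Define
$$k_0(r,\kappa)=r\Big(3+\Big\lfloor\frac{\log(4\kappa)\,\log(32\sqrt\kappa)}{\pi^2}\Big\rfloor\Big).$$
For example, $k_0(r,10^4)=11r$.

**Theorem 3.** *Let $H$ have condition number at most $\kappa$, let $M^*\succeq0$ have rank $r\ge1$, and let $\lambda\ge2\|\nabla\mathcal L(M^*)\|_2$. If $k\ge k_0(r,\kappa)$, every second-order critical point of $F$ satisfies*
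$$VV^\top=\hat M\qquad\text{and}\qquad\|VV^\top-M^*\|_F\le\frac{3\sqrt r\,\lambda}{2\,\sigma_{\min}(H)}.$$
*Furthermore, $\operatorname{rank}\hat M<k_0(r,\kappa)$.*

By Theorem 2, the order $r\log^2\kappa$ cannot be improved when $r\ge2$.

To apply Theorem 3 to the model (1), we use the two assumptions of [17].

**Assumption EC.** $c_{\min}I\preceq\mathbb EH\preceq c_{\max}I$, with $c_{\min}>0$.

**Assumption SC.** $\|A\|_2\le\rho_0$ and $\|\Sigma_{\rm col}^{1/2}\|_2\le\rho_0$.

**Corollary 1.** *Assume (1), (EC) and (SC), with $\operatorname{rank}M^*=r\ge1$. There are constants $c_0=c_0(\rho_0,c_{\min})$ and $c_1=c_1(\rho_0,\|M^*\|_2)$ such that the following holds. If $m\ge c_0p$ and $\lambda=c_1\sqrt{p/m}$, then with probability at least $1-4e^{-p}$, every second-order critical point of every width $k\ge k_0(r,4c_{\max}/c_{\min})$ satisfies*
$$\|VV^\top-M^*\|_F\le\frac{3c_1}{c_{\min}}\sqrt{\frac{rp}m}.$$

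This is the rate of the convex relaxation in [17], and the extra columns do not enter it. No initialization is needed, whereas the non-convex analysis in [17] controls its spectral initialization by taking $m$ of order $p^2$.

## 5 Conclusion

Tying the embedding and context vectors creates spurious local minima from rank two onward. The width needed to remove them for all data is asymptotically $(r-1)\log^2\kappa/(4\pi^2)$. It is so much smaller than for general convex losses because the stationarity condition is a Lyapunov equation with a low-rank term.

Our results concern exact second-order critical points and do not bound the running time of an algorithm. It also remains open how much smaller the width can be for typical samples from (1).

## A Technical proofs

### A.1 Proof of Lemma 1

Write $K_t=H+tI$ and $\nu_t=2\psi(t)/t$. Choose a unit vector $z$ such that $v=Vz$ satisfies $v^\top Hv+t\|v\|^2=\psi(t)$. Taking $D=uz^\top$ in (4) gives
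$$-u^\top Su\le\|H^{1/2}(uv^\top+vu^\top)\|_F^2\le2\|v\|^2\,u^\top Hu+2(v^\top Hv)\|u\|^2\le\nu_t\,u^\top K_tu .$$
This is (5).

Let $\Pi_t$ be the orthogonal projector onto the orthogonal complement of the range of $K_t^{1/2}V$. Since $SV=0$, the left side above is unchanged when a vector in the range of $V$ is added to $u$. Minimizing the right side over such vectors gives
$$-u^\top Su\le\nu_t\|\Pi_tK_t^{1/2}u\|^2 .\tag{7}$$

Now let $t\in[1,\kappa]$ and $s=\kappa/t$. Write $M_0=UU^\top$ with $U\in\mathbb R^{p\times r}$. Put $U_t=\Pi_tK_t^{1/2}U$ and $G_t=U_t^\top U_t$, and define $U_s,G_s$ likewise. After rotating the columns of $U$, we may assume that $G_t$ is diagonal.

Apply (7) at both $t$ and $s$ to each column of $U$, and take the geometric mean of the two bounds. By Cauchy–Schwarz,
$$\langle S,E\rangle=-\operatorname{tr}(U^\top SU)\le\sum_{i=1}^r\sqrt{\nu_t\nu_s(G_t)_{ii}(G_s)_{ii}}\le\sqrt{r\,\nu_t\nu_s\operatorname{tr}(G_tG_s)} .$$
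We have $\operatorname{tr}(G_tG_s)=\|U_tU_s^\top\|_F^2$ and $U_tU_s^\top=-\Pi_tK_t^{1/2}EK_s^{1/2}\Pi_s$.

For $h,h'\in[1,\kappa]$, expanding the product shows that $(h+t)(h'+s)\le2\kappa(h+h')$. In an eigenbasis of $H$, this gives
$$\operatorname{tr}(G_tG_s)\le\|K_t^{1/2}EK_s^{1/2}\|_F^2=\sum_{i,j}(h_i+t)(h_j+s)E_{ij}^2\le4\kappa\|E\|_H^2 .\tag{8}$$
Since $\nu_t\nu_s=4\psi(t)\psi(s)/\kappa$, (6) follows. ∎

### A.2 Proof of Lemma 2

Let $n=1+\lfloor\pi^{-2}\log(4b/a)\log(4\beta/\alpha)\rfloor$ and take $\theta_1,\dots,\theta_n$ from (2). Define commuting symmetric matrices by
$$\Phi_0=I,\qquad\Psi_i=\Phi_{i-1}(H+\theta_iI)^{-1},\qquad\Phi_i=\Psi_i(H-\theta_iI).$$
By (2), $\|\Phi_n\|_2^2<\alpha/\beta$. The identity
$$(H+\theta I)E(H+\theta I)-(H-\theta I)E(H-\theta I)=2\theta\,\mathcal H(E),$$
which underlies the alternating direction implicit iteration [16], telescopes to
$$E=\Phi_nE\Phi_n+\sum_{i=1}^n2\theta_i\,\Psi_i\mathcal H(E)\Psi_i .$$

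Consider the vectors $x$ satisfying two conditions. Each $\Psi_ix$ is orthogonal to the positive eigenspaces of $\mathcal H(E)$, and $\Phi_nx$ is orthogonal to the eigenvectors of $E$ with eigenvalue above $\beta$. These vectors form a subspace of codimension at most $qn+j$. Every nonzero $x$ in it satisfies
$$x^\top Ex\le\beta\|\Phi_nx\|^2<\alpha\|x\|^2 .$$
The min-max principle completes the proof. ∎

### A.3 Proof of Theorem 1

Normalize so that $I\preceq H\preceq\kappa I$. Let $V$ satisfy (4), and suppose $E=VV^\top-\hat M\ne0$.

**Step 1: bounding the error.** Put $Z=\mathcal H(\hat M)-2C+2\lambda I$, so that $S=\mathcal H(E)+Z$. Optimality of $\hat M$ gives $Z\succeq0$ and $Z\hat M=0$. Hence $\langle Z,E\rangle\ge0$ and
$$0<2\|E\|_H^2\le\langle S,E\rangle=-\langle S,\hat M\rangle.\tag{9}$$
By (6),
$$\|E\|_H^2\le4r\,\psi(t)\psi(\kappa/t)\qquad\text{for all }t\in[1,\kappa].\tag{10}$$
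In particular $\psi>0$, so $V$ has full column rank.

**Step 2: restriction.** Let the columns of $O$ be an orthonormal basis of $\operatorname{range}V+\operatorname{range}\hat M$. Replace $V$ by $O^\top V$, and replace each of $H,C,\hat M,E,S,Z$ by its compression $O^\top(\cdot)O$.

The range of $E$ lies in the range of $O$, so the identity $S=\mathcal H(E)+Z$ survives. So do (4), (9), (10), $Z\succeq0$ and $I\preceq H\preceq\kappa I$. The function $\psi$ is unchanged.

We now have $k\le p\le k+r$, so $SV=0$ gives $\operatorname{rank}S\le r$. By (9), $S$ has a negative eigenvalue. Therefore
$$\mathcal H(E)=S-Z\ \text{ has at most $r-1$ positive eigenvalues.}\tag{11}$$

If $r=1$, then (11) gives $E\preceq0$, that is, $VV^\top\preceq\hat M$. Thus $V$ and $\hat M$ have the same range, and $p=k=1$. Then $S=0$, contradicting (9). From now on, $r\ge2$.

**Step 3: one spectral window.** Put
$$\Lambda=\log\kappa,\qquad J=\lceil\sqrt\Lambda\,\rceil,\qquad\ell=\Lambda/J,\qquad t_j=e^{j\ell}\quad(0\le j\le J).$$
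For $j<J$, let $\mathcal W_j$ be the spectral subspace of $H$ for $[t_j,t_{j+1})$, with the last interval closed. Let $d_j=\dim\mathcal W_j$, and let $E_j$ be the compression of $E$ to $\mathcal W_j$. Since $\mathcal W_j$ is invariant under $H$, (11) also holds for $E_j$ and $H|_{\mathcal W_j}$.

Define
$$\beta_j=2\sqrt{\frac{\psi(t_j)\psi(\kappa/t_j)}{t_j}},\qquad\alpha_j=\frac{\psi(t_j)}{2e^\ell t_j}.$$
By (10), $\|E_j\|_F^2\le\|E\|_H^2/t_j\le r\beta_j^2$. So at most $r$ eigenvalues of $E_j$ exceed $\beta_j$.

Next, the subspace $\mathcal W_j\cap\operatorname{range}V\cap\ker\hat M$ has dimension at least $d_j-2r$. For a nonzero $v=Vz$ in this subspace,
$$\psi(t_j)\|z\|^2\le v^\top(H+t_jI)v\le2e^\ell t_j\|v\|^2 .$$
Also $\|v\|^2=z^\top V^\top v\le\|z\|\,\|V^\top v\|$. Hence
$$v^\top Ev=\|V^\top v\|^2\ge\frac{\|v\|^4}{\|z\|^2}\ge\alpha_j\|v\|^2 .$$
So at least $d_j-2r$ eigenvalues of $E_j$ are at least $\alpha_j$.

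We have $\beta_j/\alpha_j=4e^\ell R_j$, where
$$R_j=\sqrt{t_j\,\psi(\kappa/t_j)/\psi(t_j)}\qquad(0\le j\le J).$$
For $t\in[1,\kappa]$ we have $\psi(t)\le t\psi(1)\le t\psi(\kappa/t)$, so $R_j\ge1$. Lemma 2 now gives
$$d_j\le4r+\frac{r-1}{\pi^2}(\ell+\log4)\big(\log16+\ell+\log R_j\big).$$

**Step 4: summing the windows.** Since $t_{J-j}=\kappa/t_j$, the unknown function $\psi$ cancels between opposite windows:
$$R_jR_{J-j}=\sqrt\kappa .$$
Consequently $\sum_{j<J}\log R_j\le\sum_{j\le J}\log R_j=(J+1)\Lambda/4$, and
$$k\le\sum_{j<J}d_j\le4rJ+\frac{r-1}{\pi^2}\Big(\frac\Lambda J+\log4\Big)\Big(J\log16+\Lambda+\frac{(J+1)\Lambda}4\Big).$$
As $J=\lceil\sqrt\Lambda\rceil$ and $r\le2(r-1)$, the right side is $(r-1)\big(\Lambda^2/(4\pi^2)+O(\Lambda^{3/2})\big)$. ∎

### A.4 Proof of Lemma 3

With $h_i=e^{y_i}$, we have $\Gamma_{ij}=2\sqrt{h_ih_j}/(h_i+h_j)$. Cauchy's determinant formula gives
$$\det\Gamma=\prod_{i<j}\tanh^2\frac{y_i-y_j}2,$$
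and the same formula holds for every principal minor. Hence $\Gamma\succ0$, and by Cramer's rule
$$\log(\Gamma^{-1})_{ii}=\sum_{j\ne i}g(y_j-y_i),\qquad g(x)=2\log\coth\frac{|x|}2=4\sum_{l\ge1\text{ odd}}\frac{e^{-l|x|}}l .$$
The function $g$ decreases in $|x|$. Termwise integration gives $\int_{\mathbb R}g=\pi^2$ and $\int_0^\infty xg(x)\,dx<5$.

Bound the term with index $j$ by an integral over $[j,j+1]$ if $j<i$, and over $[j-1,j]$ if $j>i$. In case (a), the sum is then at most $\pi^2$. In case (b), it is at most
$$\int_0^\infty g(2\pi\sqrt u-y_i)\,du=\frac1{2\pi^2}\int_0^\infty g(y-y_i)\,y\,dy\le\frac{\pi^2y_i+5}{2\pi^2}\le\frac{y_i}2+1 .$$

Finally, a positive definite $n\times n$ matrix is at most $n$ times its diagonal in the semidefinite order. Apply this to $\Gamma^{-1}$ and invert. ∎

### A.5 Proof of Theorem 2

Put $\Lambda=\log\kappa$. By enlarging $c$, we may assume that $\Lambda$ exceeds any given absolute constant. Set
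$$d=\lceil\sqrt\Lambda\,\rceil,\qquad\eta=e^{-c_2d},\qquad\epsilon^2=\eta/N,\qquad T=(4edN^2/\eta)^2 .$$
The absolute constant $c_2$ is chosen in Step 3, and the integer $1\le N\le\Lambda^2$ in Step 5. The constants implicit in $O(d)$ are absolute and independent of $c_2$.

We split $\mathbb R^p=\mathbb R^r\oplus\mathbb R^k$, label the two blocks $a$ and $b$, and take $H=\operatorname{diag}(H_a,H_b)$ diagonal. We first construct $S$, and then find $M^*$ and $V$ to fit it.

**Step 1: the first block.** Partition the $r$ coordinates into $\lceil r/d\rceil$ nonempty groups of size at most $d$. On a group of size $n$, give $H_a$ the diagonal $1,e,\dots,e^{n-1}$.

Let the columns of $Q$ be the indicator vectors of the groups, so that $\|Q\|_2^2\le d$. Put $\gamma^2=e^{-\pi^2}/(2d)$. Let the columns of $P$ be $\gamma$ times the coordinate vectors, omitting the first coordinate of each group. Then $W_a=[P,Q]$ is square and invertible, and $P$ has
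$$q=r-\lceil r/d\rceil\ge(r-1)(1-1/d)$$
columns.

Let $G$ solve $H_aG+GH_a=QQ^\top-PP^\top$. It is block diagonal over the groups. On each group, with $\Gamma$ as in Lemma 3(a),
$$G=(2H_a)^{-1/2}(\Gamma-PP^\top)(2H_a)^{-1/2}\succeq\gamma^2(2H_a)^{-1},$$
because $\Gamma\succeq2\gamma^2I$ and $PP^\top\preceq\gamma^2I$.

On a group, $W_a^{-1}x$ has the entries $x_1$ and $(x_i-x_1)/\gamma$ for $i\ge2$. Thus $G$, $G^{-1}$, $W_a$ and $W_a^{-1}$ all have spectral norm at most $e^{O(d)}$.

**Step 2: the second block.** Suppose $k\le qN$. Index the second block by any $k$ distinct pairs $(l,i)$ with $1\le l\le q$ and $1\le i\le N$. At $(l,i)$, give $H_b$ the entry
$$h_i=Te^{2\pi\sqrt i}.$$
Let $B\in\mathbb R^{k\times q}$ have a single nonzero entry in row $(l,i)$, equal to $\epsilon h_i^{1/4}$ and placed in column $l$. Define
$$W_+=\begin{bmatrix}P\\B\end{bmatrix},\quad W_-=\begin{bmatrix}Q\\0\end{bmatrix},\quad W=[W_+,W_-],\quad S=W_+W_+^\top-W_-W_-^\top,\quad E=\mathcal H^{-1}(S).$$

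Then $E_{aa}=-G$. The matrix $E_{bb}$ is block diagonal in $l$. Its entries within a block are $\frac12\epsilon^2h_i^{-1/4}\Gamma_{ij}h_j^{-1/4}$, where $\Gamma$ is the $N\times N$ matrix of Lemma 3(b). That lemma passes to principal submatrices, and $e^{-\pi\sqrt i}=\sqrt{T/h_i}$. Therefore
$$E_{bb}\succeq\frac{\epsilon^2\sqrt T}{2eN}H_b^{-1}=2d\,H_b^{-1}.\tag{12}$$

Since $0<\Gamma_{ij}\le1$ and $h_i\ge1$, we also have $\|E_{bb}\|_2\le\eta$ and $\|B^\top E_{bb}B\|_2\le\eta^2$. As $E_{bb}\succeq0$, it follows that $\|E_{bb}B\|_2\le\eta^{3/2}$.

Column $(l,i)$ of $E_{ab}$ has one nonzero entry, of size at most $\epsilon h_i^{-3/4}$. It lies in the row that supports column $l$ of $P$, and these rows are distinct for distinct $l$. Hence $\|E_{ab}\|_2\le\sqrt\eta$ and $\|E_{ab}B\|_2\le\eta$.

With $E_0=\operatorname{diag}(-G,0)$, these bounds give
$$\|E-E_0\|_2+\|(E-E_0)W\|_2+\|W^\top(E-E_0)W\|_2\le e^{O(d)}\sqrt\eta .\tag{13}$$

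**Step 3: the target and the critical point.** We have $W^\top E_0W=-W_a^\top GW_a\preceq-e^{-O(d)}I$. For $c_2$ large, (13) therefore gives $W^\top EW\preceq-e^{-O(d)}I$. Define
$$M^*=-EW(W^\top EW)^{-1}W^\top E,\qquad M=E+M^* .$$
The matrix $M^*$ is positive semidefinite of rank $r$.

Since $MW=0$, the kernel of $M$ has dimension at least $r$. Since $M_{bb}\succeq E_{bb}\succ0$, $M$ has at least $k$ positive eigenvalues. Hence $M=VV^\top$ for some $V\in\mathbb R^{p\times k}$, and $V^\top W=0$.

Take $\lambda=0$ and $C=\frac12\mathcal H(M^*)$. Then $\nabla\mathcal L(M^*)=0$, and the matrix $S$ of Step 2 is the matrix $S$ of Section 3.2 at $V$.

If $E$ is replaced by $E_0$ in the formula for $M^*$, the result is $\operatorname{diag}(G,0)=-E_0$. In that formula, $E_0W$ and both inverses have norm at most $e^{O(d)}$. So (13) gives
$$\|M^*+E_0\|_2\le e^{O(d)}\sqrt\eta,\qquad\|M\|_2\le e^{O(d)}\sqrt\eta .$$
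Because $G\succeq e^{-O(d)}I$, we can fix $c_2$ so that $\|M\|_2\le\sigma_r(M^*)/100$. By Weyl's inequality, each of the top $r$ eigenvalues of $M^*-M$ is at least $0.99$ times the corresponding eigenvalue of $M^*$. This gives the claimed error bound.

**Step 4: local minimality.** Let $V'$ be close enough to $V$ that its lower $k\times k$ block satisfies $V_b'V_b'^\top\succeq\frac32d\,H_b^{-1}$. By (12), this holds on a neighborhood of $V$.

Put $Y=V'V'^\top-M$. Since $MW_-=0$, we have $YW_-=V'V'^\top W_-$. The lower block of this identity reads $Y_{ba}Q=V_b'\,V'^\top W_-$, and $V_b'$ is invertible. Thus
$$\|V'^\top W_-\|_F^2=\operatorname{tr}\big(Q^\top Y_{ab}(V_b'V_b'^\top)^{-1}Y_{ba}Q\big)\le\tfrac23\operatorname{tr}(Y_{ab}H_bY_{ba})\le\tfrac23\|Y\|_H^2 .$$
By (3) and $\langle S,M\rangle=0$,
$$2F(V')-2F(V)=\|V'^\top W_+\|_F^2-\|V'^\top W_-\|_F^2+\|Y\|_H^2\ge\tfrac13\|Y\|_H^2 .$$
So $V$ is a local minimum.

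**Step 5: the condition number.** For $N\le\Lambda^2$, we have $\log T\le c_3\sqrt\Lambda$ with $c_3$ absolute. Choose
$$N=\Big\lfloor\frac{(\Lambda-c_3\sqrt\Lambda)^2}{4\pi^2}\Big\rfloor .$$
Then $I\preceq H\preceq\kappa I$. Moreover $qN\ge(r-1)\big(\Lambda^2/(4\pi^2)-c\Lambda^{3/2}\big)$ for an absolute $c$, so every $k$ in the theorem is covered.

**Step 6: realization by data.** Multiplying $M^*$ and $C$ by $\delta>0$, and $V$ by $\sqrt\delta$, preserves all the conclusions. We may therefore assume that the spectral decomposition
$$H^{-1/2}CH^{-1/2}=\sum_{i=1}^p\omega_io_io_i^\top$$
has $|\omega_i|\le1/\|A\|_2$.

Form $p$ mutually orthogonal planes, each spanned by one eigenvector of $A$ with positive eigenvalue and one with negative eigenvalue. Let $A^+$ be the pseudoinverse. By continuity, the $i$-th plane contains a unit vector $\xi_i$ with $\xi_i^\top A^+\xi_i=\omega_i$. The data
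$$X=\sqrt m\,H^{1/2}\sum_{i=1}^po_i\xi_i^\top A^+$$
satisfy $XA^2X^\top=mH$ and $XAX^\top=mC$.

Finally, the chain has eigenvalues $2\cos(j\pi/(m+1))$ for $1\le j\le m$. Of these, $\lfloor m/2\rfloor$ have each sign. ∎

### A.6 Proof of Theorem 3

Normalize so that $I\preceq H\preceq\kappa I$, and let $V$ satisfy (4). Put $E=VV^\top-M^*$ and $Z=2\nabla\mathcal L(M^*)+2\lambda I$. Then $S=\mathcal H(E)+Z$ and $\lambda I\preceq Z\preceq3\lambda I$.

The matrix $E$ has at most $r$ negative eigenvalues, so
$$\langle Z,E\rangle\ge-3\lambda\sqrt r\,\|E\|_F\ge-3\lambda\sqrt r\,\|E\|_H .$$
Write $\psi=\psi(\sqrt\kappa)$. Then (6) gives
$$\|E\|_F\le\|E\|_H\le\sqrt r\,\big(2\psi+\tfrac32\lambda\big).\tag{14}$$

We claim that if $V$ has full column rank, then $k<k_0(r,\kappa)$. Restrict to $\operatorname{range}V+\operatorname{range}M^*$ as in Step 2 of A.3. The bounds on $Z$ survive, and now $\operatorname{rank}S\le r$. Define
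$$K=H+\sqrt\kappa I,\qquad\tilde E=K^{1/2}EK^{1/2}+\tfrac\lambda2KH^{-1},$$
and note that $I\preceq KH^{-1}\preceq2\sqrt\kappa I$. We check three facts.

First, $\mathcal H(\tilde E)=K^{1/2}(S-Z+\lambda I)K^{1/2}\preceq K^{1/2}SK^{1/2}$. So $\mathcal H(\tilde E)$ has at most $r$ positive eigenvalues.

Second, (8) and (14) give $\|K^{1/2}EK^{1/2}\|_F\le\sqrt{r\kappa}\,(4\psi+3\lambda)$. So at most $r-1$ eigenvalues of $\tilde E$ exceed $\beta=4\sqrt\kappa\,(\psi+\lambda)$.

Third, $K^{1/2}VV^\top K^{1/2}$ has $k$ eigenvalues that are at least $\psi$, and $M^*$ has rank $r$. So at least $k-r$ eigenvalues of $\tilde E$ are at least $\alpha=\psi+\lambda/2>0$.

Since $1\le\beta/\alpha\le8\sqrt\kappa$, Lemma 2 gives
$$k-r\le r-1+r\Big(1+\Big\lfloor\frac{\log(4\kappa)\log(32\sqrt\kappa)}{\pi^2}\Big\rfloor\Big),$$
which proves the claim.

If $k\ge k_0(r,\kappa)$, then $V$ is rank deficient, so $\psi=0$. By (5), applied in the original space, $S\succeq0$. Together with $SVV^\top=0$, this is the optimality condition of the convex problem. Hence $VV^\top=\hat M$. The error bound is (14) with $\psi=0$, after undoing the normalization.

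Finally, if $\hat M\ne0$, a factor of $\hat M$ with full column rank minimizes $F$ at width $\operatorname{rank}\hat M$. The claim then gives $\operatorname{rank}\hat M<k_0(r,\kappa)$. ∎

### A.7 Proof of Corollary 1

We may assume $\rho_0\ge1$. For unit vectors $u$ and $v$, both $u^\top Hv$ and $u^\top Cv$ have the form $\zeta^\top B\zeta$. Here $\zeta$ is a standard Gaussian vector, $\operatorname{rank}B\le m$, and $\|B\|_2\le\rho_0^4/m$.

The Hanson–Wright inequality [12] states that, for an absolute $c>0$,
$$\mathbb P\big(|\zeta^\top B\zeta-\mathbb E\,\zeta^\top B\zeta|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|B\|_F^2},\frac t{\|B\|_2}\Big\}\Big).$$
Take a union bound over $u,v$ in a $1/4$-net of the unit sphere, of size at most $9^p$. For $m\ge p$, with probability at least $1-4e^{-p}$,
$$\max\{\|H-\mathbb EH\|_2,\ \|C-\mathbb EC\|_2\}\le\delta:=c'\rho_0^4\sqrt{p/m},$$
where $c'$ is absolute.

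The conditional means in (1) give $\mathbb EC=M^*\,\mathbb EH$. Since $C$ is symmetric, it follows that $\mathbb E\nabla\mathcal L(M^*)=0$. Hence $\|\nabla\mathcal L(M^*)\|_2\le(1+\|M^*\|_2)\,\delta$ on the event above.

Choose $c_1=2c'\rho_0^4(1+\|M^*\|_2)$, so that $\lambda\ge2\|\nabla\mathcal L(M^*)\|_2$. Choose $c_0\ge1$ so that $\delta\le c_{\min}/2$. Then $\frac12c_{\min}I\preceq H\preceq2c_{\max}I$, and Theorem 3 applies with $\kappa=4c_{\max}/c_{\min}$. ∎
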